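# The Minimax Price of a Shared Feature Mask in Split Learning under Label Skew

Claude

*Autonomous unpublished manuscript*

***Abstract*—In wireless split learning (SL), the server can save uplink bandwidth by asking all clients for the same subset of feature channels. Importance-aware class-balanced sparsification (ICS) chooses such a mask with the aim of being robust to label skew. We determine how robust any shared mask can be at inference, when the client-side model is fixed, clients differ only in their class priors, and the server classifies optimally. A shared mask of $mN$ channels is compared with each client's own best mask of $N$ channels. Skew is measured by $\Gamma$, the sum over classes of the largest prior that a client gives the class. In the worst case over feature distributions and numbers of classes, clients and channels, the average accuracy loss of the best shared mask is $\Theta(\min\{1,\Gamma-1,\Gamma/m\})$. As $m(\Gamma-1)\to\infty$, it equals $(1-o(1))\frac{\Gamma}{m+1}[1-(1-1/\Gamma)^{m+1}]$. The union of the masks of $m$ random clients attains this last value, with no independence or submodularity assumption. In contrast, even the exact class-balanced optimum can lose a constant for every $m$.**

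## I. Introduction

Edge devices often cannot run a whole neural network. Split learning lets a device evaluate the first layers and upload the resulting features to a server. These features are large, so the uplink becomes the scarce resource. Dropping channels reduces the load, but a client that chooses its own channels must rank them and report their indices.

Kim, Huh and Choi [1] avoid both costs with ICS. The server computes a Grad-CAM score for each class, averages the scores with equal class weights, and has clients keep the top-ranked channels. The mask does not depend on the label, so it can also be used at inference. The equal weights are intended to protect it against label skew.

This raises a question that the convergence analysis in [1] does not address. Clients with different class priors need different channels. How much accuracy must they give up by sharing one mask, however well it is chosen, and how much extra bandwidth recovers it?

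We answer this question for fixed features, pure label skew and Bayes-optimal heads. For a fixed skew index $\Gamma>1$, reducing the average loss to $\epsilon$ requires, in the worst case, a mask that is $(1+o(1))\Gamma/\epsilon$ times wider as $\epsilon\to0$. This width also suffices. We evaluate each client on its own label distribution. The experiments in [1] train the features and use a common test set, so our results do not contradict them.

### A. Related Works

*1) Shared Feature Selection:* Label-aware channel scores for SL appear in [1] and [2]. The closest formulations to ours are those of Swaroop *et al.* [3] and Lyu *et al.* [4]. They choose one feature subset for several populations, each with its own predictor, and develop optimization methods for a given budget. Robust observation selection [5] enlarges the budget to compete with the best *shared* subset, assuming submodularity. We compete with a different subset for each client and allow arbitrary dependence among channels. We know of no earlier minimax bound for this comparison under label skew.

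*2) One Predictor for Many Tasks:* Regularity lemmas, omnipredictors and decision calibration [6]–[8] use a potential argument in which each violation of size $\epsilon$ gives progress of order $\epsilon^2$. Entropy arguments also appear in recent work on universal features [9]. In our setting, the chain rule and Pinsker's inequality give a loss of order $\sqrt{\Gamma\ln L/m}$ with $L$ classes. We remove both the square root and the logarithm. For binary labels, Gibbs and Tibshirani [10] combine classifiers along a one-dimensional grid of thresholds. The corresponding grid of priors is exponential in $L$.

*3) Leave-One-Out Methods:* Our exchangeability step is that of Haussler, Littlestone and Warmuth [11], whose constant for realizable learning was shown to be sharp in [12]. Here the clients' predictions can be arbitrary, so we replace their one-inclusion graph by an allocation lemma. Rules that ignore a participant's own input are familiar from impartial division and hat guessing [13], [14]. Our comparison of two optimal allocations follows the idea of sensitivity analysis for network flows [15].

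**TABLE I.** Worst-case width factor $m$ for average loss $\epsilon$.

| Selection rule | Width factor |
|---|---|
| Union of all $K$ client masks | $K$ |
| Potential argument, adapted from [6]–[8] | $O(\Gamma\ln L/\epsilon^2)$ |
| Exact class-balanced optimum (Proposition 1) | None suffices if $\Gamma\ge2$, $\epsilon<1/2$ |
| **Mask merging (Theorem 2)** | At most $\Gamma/\epsilon$ |
| **Any rule (Theorem 1)** | At least $(1-o(1))\Gamma/\epsilon$ for fixed $\Gamma>1$, $\epsilon\to0$ |

### B. Contributions

Under Assumptions 1–3 below, we prove the following.

- **Lower bound for every shared mask:** We construct instances that give the right order of the loss for all $m$ and $\Gamma$, and the exact leading term as $m(\Gamma-1)\to\infty$.
- **Matching selection rule:** Merging the masks of $m$ random clients loses at most $\Gamma/(m+1)$ in expectation, for any numbers of clients, classes and channels.
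- **Limits of class balancing:** The class-balanced optimum has no such guarantee. With a linear head and batches containing all classes, the ICS mask is determined by the initialization.
- **Extension to parallel SL:** Time-sharing among masks gives the same bound for every individual client.

### C. Notations

We write $[n]=\{1,\dots,n\}$ and $[x]_+=\max\{x,0\}$. Table II lists the main symbols.

**TABLE II.** Main symbols.

| Symbol | Description |
|---|---|
| $K,\ L,\ C$ | Numbers of clients, classes and channels |
| $N,\ mN$ | Sizes of a client-specific mask and of the shared mask |
| $\pi_k,\ p_k$ | Class prior and weight of client $k$ |
| $A_k(S),\ \Delta_k(S)$ | Accuracy and loss of client $k$ under mask $S$ |
| $\Gamma$ | Upper bound on the skew index |

## II. System Model

There are $K$ clients with weights $p_k\ge0$ summing to one, such as their shares of the data. Inference has three stages.

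1. **Mask Announcement:** The server announces $S\subseteq[C]$. It may use full knowledge of all distributions, but not the sample to be classified.
2. **Uplink Transmission:** A client computes $z=(z_1,\dots,z_C)$, where each channel is a $U\times V$ map, and sends $z_S=(z_c)_{c\in S}$.
3. **Server-side Prediction:** The server predicts the label from $z_S$ and the client's index.

**Assumption 1.** The client-side model is fixed.

**Assumption 2.** Given class $\ell$, the feature $z$ has the same law $P_\ell$ at every client. Client $k$ has class prior $\pi_k$.

**Assumption 3.** The server uses a Bayes classifier, so client $k$ has accuracy
$$A_k(S)=\max_h\sum_{\ell=1}^L\pi_{k\ell}\,P_\ell\big(h(z_S)=\ell\big).\tag{1}$$

Randomized classifiers do not increase (1), and $A_k$ is nondecreasing in $S$. One head suffices for all clients: it computes the log-posterior under the uniform prior and adds $\ln\pi_{k\ell}$ to logit $\ell$.

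The loss of client $k$ relative to its own best $N$ channels is
$$\Delta_k(S)=\big[A_k^*-A_k(S)\big]_+,\qquad A_k^*=\max_{|T|\le N}A_k(T).$$
The positive part prevents one client's gain from hiding another's loss.

The *skew index* is $\sum_\ell\max_k\pi_{k\ell}$. It equals $1$ exactly when all priors agree, and it never exceeds $\min\{K,L\}$. Its logarithm is the maximal leakage [16] from the client index to the label. For integers $N,m\ge1$ and real $\Gamma\ge1$, the price of a shared mask is
$$\mathcal E_N(m,\Gamma)=\sup\ \min_{|S|\le mN}\ \sum_k p_k\Delta_k(S).$$
The supremum is over all $K,L,C$, weights, feature laws, and priors with skew index at most $\Gamma$.

## III. Shared Mask Selection

### A. Conventional Class-Balanced Selection

ICS scores a sample by the spatial average of the gradient of its true-class logit with respect to the received feature. It averages these scores within each class and keeps an exponential moving average for each class, starting from zero. The importance vector is the mean of the nonzero moving averages [1].

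The next result shows a weakness of this score. It also shows that replacing the score by the exact class-balanced objective does not give robustness.

**Proposition 1.** *Let the mask have $mN<C$ channels.*

*(a) Suppose the head is spatial averaging followed by an affine layer with weights $W\in\mathbb R^{L\times C}$, trained by plain SGD on cross-entropy. Suppose that the initial weights are i.i.d. with a density and that every mini-batch contains every class. Then, from the first update on, the ICS mask is a constant, uniformly random set determined by the initial weights. Its expected loss can be $(1-mN/C)(1-1/L)$ even for identical clients.*

*(b) For every integer $q\ge2$ and $\eta\in(0,1)$, there is an instance with $q^2$ classes and skew index $q$ in which one channel gives zero loss to all clients. Yet the mask that optimizes class-balanced Bayes accuracy, or class-balanced cross-entropy, has $\Delta_k=(1-\eta)(1-1/q)$ for every $k$.*

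*Proof:* See Appendix A. ∎

Part (a) uses the invariance of softmax under a common shift of the logits. Its effect on attribution was noted in [17], and the associated conservation law in [18]. In part (b), the balanced objective spends its channels on separating classes that never occur at the same client.

### B. Mask Merging

Algorithm 1 combines the clients' masks rather than their scores.

> **Algorithm 1: Mask merging**
>
> **Require:** masks $T_1,\dots,T_K$ of at most $N$ channels, weights $p$, width factor $m$
>
> 1. Draw $k_1,\dots,k_m$ independently from $p$.
> 2. Announce $S=T_{k_1}\cup\dots\cup T_{k_m}$.
> 3. Classify each received $z_S$ by the Bayes rule for the sender's prior.

Each sampled mask is kept whole **(Line 2)**, which preserves channels that are useful only together. When $K\gg m$, most clients are not sampled **(Line 1)**, and $S$ may contain none of their preferred channels. Theorem 2 shows that they nevertheless lose little on average once $m\gg\Gamma$.

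## IV. Theoretical Analysis

### A. Overhead Analysis

Algorithm 1 uses at most $mNUV$ uplink values per sample. As in ICS, clients neither send indices nor compute scores. Finding an optimal $T_k$ is a subset selection problem, for which we claim no efficient algorithm. Theorem 2 applies to whichever masks are supplied.

### B. Accuracy Analysis

Define
$$\Phi(m,\Gamma)=\int_0^1\Big(1-\frac x\Gamma\Big)^m dx=\frac{\Gamma}{m+1}\Big[1-\Big(1-\frac1\Gamma\Big)^{m+1}\Big].$$
This function increases with $\Gamma$ and is at most $\min\{1,\Gamma/(m+1)\}$.

**Theorem 1 (Lower bound).** *Under Assumptions 1–3, the following hold for all $N,m\ge1$ and $\Gamma\ge1$.*

*(a) An instance with $2m$ clients and at most $6m+1$ classes gives*
$$\mathcal E_N(m,\Gamma)\ge\frac14\min\Big\{1,\ \Gamma-1,\ \frac{\Gamma}{4m}\Big\}.$$

*(b) Let $L\ge4$ be even, with $\binom{L-2}{L/2-1}\ge2m$. There is an instance with $L$ classes and skew index below $2$ in which every mask of at most $mN$ channels has average loss at least $1/(4Lm)$.*

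*(c) If $\lambda\ge2$ is an integer and $m(\Gamma-1)\ge\lambda^{4\lambda+3}$, then*
$$\mathcal E_N(m,\Gamma)\ge\Big(1-\frac{6(1+\ln\lambda)}{\lambda}\Big)\Phi(m,\Gamma).$$

*Proof:* See Appendix B. ∎

**Theorem 2 (Upper bound).** *Under Assumptions 1–3, let the skew index be at most $\Gamma$. For arbitrary masks $T_k$, Algorithm 1 satisfies*
$$\mathbb E\sum_kp_k\big[A_k(T_k)-A_k(S)\big]_+\le\Phi(m,\Gamma).$$
*Moreover, some mask of at most $N$ channels has $\Delta_k\le\Gamma-1$ for all $k$.*

*Proof:* See Appendix C. ∎

Taking each $T_k$ optimal and combining the two theorems gives the main result.

**Corollary 1.** *For all $N,m\ge1$ and $\Gamma\ge1$,*
$$\frac1{16}\min\Big\{1,\Gamma-1,\frac\Gamma m\Big\}\le\mathcal E_N(m,\Gamma)\le\min\Big\{1,\Gamma-1,\frac\Gamma m\Big\}.$$
*Furthermore, $\mathcal E_N(m,\Gamma)/\Phi(m,\Gamma)\to1$ as $m(\Gamma-1)\to\infty$, uniformly in $N$.*

Two consequences stand out. First, $m\,\mathcal E_N(m,\Gamma)\to\Gamma$ for every fixed $\Gamma>1$, whereas $\mathcal E_N(m,1)=0$. The leading constant therefore jumps from $0$ to more than $1$ as soon as any skew is allowed. Second, under severe skew with $m\sim t\Gamma$, the loss tends to $(1-e^{-t})/t$. A mask that is $\Gamma$ times wider can thus still lose about 63 percentage points.

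**Remark 1.** The instances that give the exact constant have very many classes, and the convergence in Theorem 1(c) is slow. Parts (a) and (b) use small instances. Part (b) shows that $O(\log m)$ classes already force the rate $1/m$, up to a logarithm.

**Remark 2.** Assumption 2 cannot be replaced by a bound on the joint distributions. Take $N=1$, $C=K$ and a uniform binary label. At client $k$, let channel $k$ equal the label and let the other channels be independent fair bits. Then $\sum_{z,\ell}\max_k\Pr_k(z,\ell)\le2$. Yet every mask of $m$ channels loses $1/2$ at $K-m$ clients.

## V. Extension to Parallel Split Learning

In parallel SL, one broadcast mask serves all clients at once, so a guarantee for each client is desirable. The server can obtain one by drawing a new mask in each round.

**Corollary 2.** *Under Assumptions 1–3, let the skew index be at most $\Gamma$.*

*(a) Some random mask of at most $mN$ channels has $\mathbb E\Delta_k(S)\le\Phi(m,\Gamma)$ for every $k$. The worst-case value of the smallest achievable $\max_k\mathbb E\Delta_k(S)$ is exactly $\mathcal E_N(m,\Gamma)$.*

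*(b) Some random mask of at most $mN$ channels has expected loss at most $L/(m+1)$ under every class prior.*

*(c) For every $\epsilon>0$, some fixed mask of at most $\lceil2\Gamma/\epsilon\rceil(1+\lfloor\log_2K\rfloor)N$ channels has $\Delta_k\le\epsilon$ for every $k$.*

*Proof:* There are finitely many masks and clients. By the minimax theorem, the smallest value of $\max_k\mathbb E\Delta_k(S)$ equals $\max_p\min_S\sum_kp_k\Delta_k(S)$. This and Theorem 2 prove (a).

For (b), each prior imposes a closed constraint on the compact simplex of mask distributions. Finitely many priors have skew index at most $L$, so by (a) any finitely many constraints can be met together. Hence all of them can.

For (c), apply Theorem 2 with $m=\lceil2\Gamma/\epsilon\rceil$ and uniform weights on the clients whose loss still exceeds $\epsilon$. By Markov's inequality, some merged mask satisfies more than half of them. Add it to the current mask and repeat. ∎

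## VI. Conclusion

For fixed features, pure label skew and Bayes-optimal heads, we determined the worst-case cost of a shared mask within a factor of $16$ for all parameters, and asymptotically exactly as $m(\Gamma-1)\to\infty$. No importance score can improve on this cost. Mask merging attains its asymptotic value, whereas exact class balancing need not approach it. We have not determined the exact rate for a fixed number of classes, nor whether the factor $\log K$ in Corollary 2(c) is necessary.

## Appendix A: Proof of Proposition 1

Throughout the appendices, finite-valued symbols are encoded as distinct feature maps. *Additive shares* of a symbol in a finite cyclic group are group elements drawn uniformly subject to their sum being that symbol. Any proper subset of the shares is uniform and independent of the underlying variables.

**(a)** Logit $\ell$ is $W_\ell\bar z+b_\ell$, where $\bar z$ is the spatial average of the received feature. A sample of class $\ell$ therefore has score $W_\ell/(UV)$.

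The cross-entropy gradient with respect to $W_\ell$ is $(\operatorname{softmax}_\ell-\mathbb 1[\ell\text{ is the label}])\,\bar z^{\mathsf T}$. These gradients sum to zero over $\ell$, so SGD preserves $\sum_\ell W_\ell$.

Let $\beta\in(0,1)$ be the moving-average coefficient. After $t\ge1$ updates, the class memories sum to $(1-\beta^t)\sum_\ell W^0_\ell/(UV)$. The importance vector is thus a positive multiple of $\sum_\ell W_\ell^0$, whose entries are i.i.d. and almost surely distinct. Its top $mN$ positions form a constant, uniformly random set.

Now let all priors be uniform, let one channel reveal the label, and let the others be zero. The mask misses that channel with probability $1-mN/C$, and then loses $1-1/L$.

**(b)** The classes are pairs $(k,i)\in[q]^2$, and client $k$ is uniform on $\{k\}\times[q]$. The skew index is $q$. Let $mN$ channels be additive shares of $k$. One further channel shows $i$ with probability $1-\eta$ and is erased otherwise. Any remaining channels are zero.

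Under the uniform prior, the mask consisting of all shares has accuracy $1/q$ and mutual information $\ln q$ with the label. Every other mask has accuracy at most $(1-\eta)/q+\eta/q^2$ and information at most $(1-\eta)\ln q$. Both criteria therefore select the shares. Each client then has accuracy $1/q$, while the further channel alone gives its optimum $1-\eta+\eta/q$. ∎

## Appendix B: Proof of Theorem 1

All three constructions use uniform client weights. Each specifies, for every class, the joint law of a finite *public variable* $\xi$ and finite *signals* $X_1,\dots,X_K$.

We split each $X_k$ independently into $N$ additive shares. Each of the $C=KN$ channels carries $\xi$ and one share. Client $k$ can therefore obtain $(\xi,X_k)$ from $N$ channels.

A mask of at most $mN$ channels contains all shares of at most $m$ signals, and its other shares are independent noise. It is thus no more informative than $(\xi,(X_i)_{i\in I})$ for some $I\subset[K]$ with $|I|=m$. It suffices to bound the loss of each client $k\notin I$ under this observation.

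### 1) Proof of (a)

Let $K=2m$. For each $j\in[K]$ there is a block of three classes $a_j,b_j,d_j$, and $\xi$ is the block index. The signal $X_j$ is $0$ under $a_j$, is $1$ under $b_j$, is a fair bit under $d_j$, and is constant outside block $j$.

Fix $\phi\in[0,1]$ and put $\alpha=1/(2+4\phi(K-1))$. Client $k$ has priors $(\alpha,\alpha,0)$ on block $k$ and $(\phi\alpha,\phi\alpha,2\phi\alpha)$ on each other block.

A block $j\ne k$ contributes $2\phi\alpha$ to its accuracy, with or without $X_j$. Block $k$ contributes $2\alpha$ with $X_k$ and $\alpha$ without it. The average loss is therefore at least $\alpha/2$.

The skew index is $2K\alpha(1+\phi)$. It varies continuously from $K$ at $\phi=0$ to $\Gamma_1=2K/(2K-1)$ at $\phi=1$.

- If $\Gamma\ge K$, take $\phi=0$. The loss is at least $1/4$.
- If $\Gamma_1\le\Gamma<K$, choose $\phi$ so that the index is $\Gamma$. Then $\alpha/2\ge\Gamma/(8K)=\Gamma/(16m)$.
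- If $\Gamma<\Gamma_1$, take $\phi=1$ and multiply all priors by $\gamma=(\Gamma-1)(2K-1)$. Give the remaining mass to a new class in a block of its own. The index becomes $1-\gamma+\gamma\Gamma_1=\Gamma$, and the loss is at least $\gamma\alpha/2=(\Gamma-1)/4$.

### 2) Proof of (b)

Write $L=2r+2$ and $K=2m$, and choose distinct $r$-subsets $B_1,\dots,B_K$ of $[2r]$. The classes are $a,b,d_1,\dots,d_{2r}$. Client $k$ has prior $1/L$ on each of $a$ and $b$, and $2/L$ on each $d_i$ with $i\in B_k$. The skew index is at most $(2+4r)/L<2$.

Under $a$ and $b$, the variable $\xi$ is uniform on $[K]$. Under $d_i$, it takes each value $j$ with $i\notin B_j$ with probability $1/K$, and is $0$ otherwise. The signal $X_j$ is constant unless $\xi=j$. In that case it is $0$ under $a$, is $1$ under $b$, and is a fair bit under every $d_i$.

Consider client $k$. If $\xi=j\in[K]\setminus\{k\}$, choose $i\in B_k\setminus B_j$. Class $d_i$ has joint probability $1/(LK)$ with each value of $X_j$, and no class has more. Thus $X_j$ is useless to client $k$. If $\xi=k$, only $a$ and $b$ are possible, and $X_k$ raises the accuracy by $1/(LK)$. The average loss is at least $1/(2LK)=1/(4Lm)$.

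### 3) Proof of (c)

We give each client a random level. It will be able to recognize a target class only if the mask serves a client of equal or higher level that also has this class. Put
$$h_j=\lambda^{2j-1}\ \ (1\le j\le\lambda+1),\qquad n=h_{\lambda+1},$$
$$t=\ln\lambda,\qquad \rho=\min\{1/\Gamma,\ t/m\},\qquad \tau=\rho/\lambda.$$

**Roles.** A role is either *idle* or a pair $(j,B)$, where $j\in[\lambda+1]$ is its level and $B\subseteq[n]$ has size $h_j$. The role $(j,B)$ gives weight $1$ to each target $y\in B$, weight $h_j/\lambda=\lambda^{2(j-1)}$ to a background symbol $0$, and zero weight to the other targets. The idle role has all weights zero.

A random role has level $j\le\lambda$ with probability $\tau n/h_j$, has level $\lambda+1$ with probability $1/\Gamma-\rho$, and is otherwise idle. Given the level, $B$ is uniform.

The non-idle probabilities sum to at most $\rho n+1/\Gamma$, and we check that this is at most one. If $\Gamma\ge n+1$, then $\rho n\le n/\Gamma\le1-1/\Gamma$. Otherwise, we use $tn(n+1)\le\lambda n^2=\lambda^{4\lambda+3}\le m(\Gamma-1)$ to obtain
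$$\rho n\le\frac{tn}{m}\le\frac{\Gamma-1}{n+1}\le1-\frac1\Gamma.$$
The expected total weight of a random role is
$$Z=\Big(1+\frac1\lambda\Big)\Big(\lambda\tau n+\Big(\frac1\Gamma-\rho\Big)n\Big)=\Big(1+\frac1\lambda\Big)\frac n\Gamma.$$

**Priors.** Let $K=\lambda m$, and let $\nu$ be the law of $K$ independent roles $\omega=(\omega_1,\dots,\omega_K)$. The classes are all pairs $(\omega,y)$ with $0\le y\le n$. Client $k$ gives $(\omega,y)$ the prior $\nu(\omega)/Z$ times the weight of $y$ in the role $\omega_k$.

Each prior sums to one. Targets have weight at most $1$ and the background has weight at most $n/\lambda$. The skew index is therefore at most $(n+n/\lambda)/Z=\Gamma$.

**Signals.** Set $\xi=\omega$. Under class $(\omega,0)$, draw independent $G_1,\dots,G_n\in\{0,\dots,\lambda\}$ with $\Pr(G_y\ge j)=\lambda^{-2j}$ for $0\le j\le\lambda$. Under class $(\omega,y)$ with $y\ge1$, do the same but set $G_y=\lambda$.

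If $\omega_k=(j,B)$ with $j\le\lambda$, the signal $X_k$ is the vector of flags $(\mathbb 1[G_y\ge j])_{y\in B}$. Otherwise it is constant.

**Accuracy in one block.** Fix $k\notin I$ and $\omega$ with $\omega_k=(j,B)$. We measure the contribution of the block $\xi=\omega$ to the accuracy of client $k$ in units of $\nu(\omega)/Z$.

For a target $y$, let $r_y$ be the highest level among the clients in $I$ whose signal includes a flag for $y$. Put $r_y=0$ if there is none. Let $Q_y$ be the law of $(X_i)_{i\in I}$ under class $(\omega,y)$.

Under $Q_y$, all flags for $y$ equal one. This event has probability $\lambda^{-2r_y}$ under $Q_0$. The other flags are independent of these and have the same law in both cases. Hence $Q_y\le\lambda^{2r_y}Q_0$ pointwise.

If $r_y<j$, then $Q_y\le(h_j/\lambda)Q_0$, so predicting $y$ is never better than predicting the background. The contribution under the shared mask is therefore at most
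$$h_j/\lambda+|\{y\in B:r_y\ge j\}|.\tag{2}$$

Now give client $k$ its own signal. If $j=\lambda+1$, it attains (2) by always predicting the background.

If $j\le\lambda$, let it predict $y$ when $y$ is the only flagged target, and the background otherwise. Under any class, a false flag occurs with probability at most $h_j\lambda^{-2j}=1/\lambda$. The contribution is thus at least $h_j-h_j/\lambda$. Subtracting (2), the advantage of the client's own signal is at least
$$|\{y\in B:r_y<j\}|-2h_j/\lambda.\tag{3}$$
Blocks in which client $k$ is idle contribute nothing.

**Averaging over blocks.** Under $\nu$, a given client has a given level $j\le\lambda$ and a flag for a given target with probability $(\tau n/h_j)(h_j/n)=\tau$. The roles in $I$ are independent of each other and of $\omega_k$, so
$$\Pr(r_y<j\mid\omega_k)=\big(1-(\lambda-j+1)\tau\big)^m.$$
Let $H=\int_0^\rho(1-x)^m dx$. Averaging (3) and reversing the order of the levels gives
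$$\Delta_k(S)\ge\frac{n\tau}{Z}\sum_{j=1}^{\lambda}\Big[(1-j\tau)^m-\frac2\lambda\Big]\ge\frac{\Gamma}{1+1/\lambda}\Big(H-\frac{3\rho}{\lambda}\Big).\tag{4}$$
The second inequality holds because the right Riemann sum with step $\tau$ is at least $H-\tau$.

We need two bounds on $H=[1-(1-\rho)^{m+1}]/(m+1)$. First, $(1-\rho)^{m+1}\le1/(1+(m+1)\rho)$ and $(m+1)\rho\le2t$, so $\rho\le(1+2t)H$. Second, $\Gamma H\ge(1-1/\lambda)\Phi(m,\Gamma)$. Indeed, $\Gamma H=\Phi(m,\Gamma)$ if $\rho=1/\Gamma$, and otherwise $(1-\rho)^{m+1}\le e^{-t}=1/\lambda$.

We may assume $6(1+t)<\lambda$, since the claim is otherwise trivial. A fraction $1-1/\lambda$ of the clients lies outside $I$. By (4), the average loss is at least
$$\Big(1-\frac1\lambda\Big)^3\Big(1-\frac{3(1+2t)}\lambda\Big)\Phi(m,\Gamma)\ge\Big(1-\frac{6(1+t)}\lambda\Big)\Phi(m,\Gamma).\qquad∎$$

## Appendix C: Proof of Theorem 2

The following lemma lets us replace each client's prediction by one that uses only the other clients' predictions. Each class loses at most the weight of one client.

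**Lemma 1.** *Let $a_{i\ell}\ge0$ for $i\in[n]$ and $\ell\in[L]$. There are maps $q_1,\dots,q_n$ from $[L]^n$ to probability vectors on $[L]$ such that $q_i(s)$ does not depend on $s_i$ and, for all $s\in[L]^n$ and $y\in[L]$,*
$$\sum_i a_{iy}\,q_{iy}(s)\ \ge\ \sum_{i:\,s_i=y}a_{iy}-\max_i a_{iy}.\tag{5}$$

*Proof:* See Appendix D. ∎

Take any list of clients $k_1,\dots,k_n$, with repetitions allowed, and put $S_{-i}=\bigcup_{j\ne i}T_{k_j}$. Let $s_i(z)$ be the Bayes prediction of client $k_i$ from $z_{T_{k_i}}$. Apply Lemma 1 with $a_{i\ell}=\pi_{k_i\ell}$.

The randomized classifier $q_i(s(z))$ reads only $z_{S_{-i}}$, so its accuracy for client $k_i$ is at most $A_{k_i}(S_{-i})$. Take the expectation of (5) under $P_y$, which is common to all clients by Assumption 2, and sum over $y$. This yields
$$\sum_i\big(A_{k_i}(T_{k_i})-A_{k_i}(S_{-i})\big)\le\sum_\ell\max_i\pi_{k_i\ell}.\tag{6}$$

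Apply (6) again to the sublist of indices whose terms are positive, if there are any. Passing to this sublist shrinks each $S_{-i}$, so the retained terms cannot decrease. The right side cannot increase. For the original list we therefore have
$$\sum_i\big[A_{k_i}(T_{k_i})-A_{k_i}(S_{-i})\big]_+\le\sum_\ell\max_i\pi_{k_i\ell}.\tag{7}$$

Now let $n=m+1$ and draw the clients independently from $p$. By exchangeability, the expectation of each term on the left of (7) is the quantity bounded in the theorem.

Put $\mu_\ell=\max_k\pi_{k\ell}$, $\bar\pi_\ell=\sum_kp_k\pi_{k\ell}$ and $\Gamma_0=\sum_\ell\mu_\ell\le\Gamma$. Discard the classes with $\mu_\ell=0$, and let $f(x)=1-(1-x)^{m+1}$. Since $\max_ix_i\le1-\prod_i(1-x_i)$ for $x_i\in[0,1]$, independence gives
$$\mathbb E\sum_\ell\max_i\pi_{k_i\ell}\le\sum_\ell\mu_\ell f\Big(\frac{\bar\pi_\ell}{\mu_\ell}\Big)\le\Gamma_0f\Big(\frac1{\Gamma_0}\Big)=(m+1)\Phi(m,\Gamma_0).$$
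The second inequality is Jensen's inequality with weights $\mu_\ell/\Gamma_0$. Dividing by $m+1$ and using $\Gamma_0\le\Gamma$ proves the first claim.

For the second claim, define $A_\mu$ by (1) with $\mu$ in place of $\pi_k$. The vector $\mu-\pi_k$ is nonnegative with total mass at most $\Gamma-1$. Hence $A_k\le A_\mu\le A_k+\Gamma-1$. If $T$ maximizes $A_\mu$ among masks of at most $N$ channels, then $A_k^*\le A_\mu(T)\le A_k(T)+\Gamma-1$ for every $k$. ∎

## Appendix D: Proof of Lemma 1

Call the indices $j\in[n]$ *items*. Add a dummy label $0$ with $a_{j0}=1$ for all $j$.

**Generic weights.** The admissible families $(q_i)$ form a compact set, and (5) is preserved under limits in $(a,q)$. It therefore suffices to treat a dense set of weights. We assume that all weights are positive and that
$$\prod_{t=1}^r a_{j_t\ell_t}\ne\prod_{t=1}^r a_{j_t\ell_{t+1}}\tag{8}$$
for all $r\ge2$, distinct items $j_1,\dots,j_r$ and distinct labels $\ell_1,\dots,\ell_r\in\{0,\dots,L\}$, where $\ell_{r+1}=\ell_1$. This excludes only the zero sets of finitely many nonzero polynomials.

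**The rule.** An *allocation* is a nonnegative matrix $x$ with $\sum_{\ell=0}^Lx_{j\ell}=1$ for each item $j$. Write $g_\ell(x)=\sum_ja_{j\ell}x_{j\ell}$. For each feasible $v\in\mathbb R^L$, fix an allocation $x(v)$ that maximizes $g_0(x)$ subject to $g_\ell(x)=v_\ell$ for all $\ell\in[L]$.

Given $s$, let $u=\sum_ja_{js_j}e_{s_j}$, where $e_\ell$ is the $\ell$th unit vector. Every $v$ with $0\le v\le u$ is feasible: give item $j$ to label $s_j$ and pass the excess to label $0$.

Let $q_i(s)$ be row $i$ of $x(u-a_{is_i}e_{s_i})$, with the share of label $0$ moved to label $1$. The vector $u-a_{is_i}e_{s_i}$ does not depend on $s_i$, so neither does $q_i(s)$.

Fix $y\in[L]$ and put $\mu=\max_ja_{jy}$. If $u_y\le\mu$, then (5) is trivial. Otherwise let $x'=x(u-\mu e_y)$. We will prove that
$$x_{iy}(u-a_{is_i}e_{s_i})\ge x'_{iy}\quad\text{for every } i.\tag{9}$$
Multiplying (9) by $a_{iy}$ and summing over $i$ gives (5), because $g_y(x')=u_y-\mu$.

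Fix $i$, and write $b=s_i$, $x=x(u-a_{ib}e_b)$ and $d=x-x'$. Then
$$g_\ell(d)=\mu\,\mathbb 1[\ell=y]-a_{ib}\,\mathbb 1[\ell=b],\qquad\ell\in[L].\tag{10}$$

**Prices.** Linear programming duality for $x$ gives numbers $c_j$ and $w_\ell$, with $w_0=1$, such that
$$c_j\ge w_\ell a_{j\ell},\quad\text{with equality if } x_{j\ell}>0.\tag{11}$$
In particular, $c_j\ge1$. If $w_\ell\le0$, all inequalities for $\ell$ are strict, and we may replace $w_\ell$ by a small positive number without affecting (11). We therefore take all $w_\ell>0$. Let $c',w'$ be corresponding prices for $x'$.

**An acyclic graph.** Form a directed graph on the items and labels. Draw $\ell\to j$ if $d_{j\ell}<0$, and $j\to\ell$ if $d_{j\ell}>0$.

Suppose there is a simple cycle $\ell_1\to j_1\to\ell_2\to\cdots\to\ell_1$. Along it, $x'_{j_t\ell_t}>0$ and $x_{j_t\ell_{t+1}}>0$. By (11),
$$w'_{\ell_t}a_{j_t\ell_t}\ge w'_{\ell_{t+1}}a_{j_t\ell_{t+1}},\qquad w_{\ell_t}a_{j_t\ell_t}\le w_{\ell_{t+1}}a_{j_t\ell_{t+1}}.$$
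Multiplying each family of inequalities over $t$ cancels the prices and forces equality in (8). The graph is therefore acyclic.

**A cut argument.** Suppose that (9) fails, so that $y\to i$ is an arc. Extend this arc forward to a maximal path. The path cannot end at an item, since each row of $d$ sums to zero.

It thus ends at a label $\ell$ with an incoming arc and no outgoing arc, so $g_\ell(d)>0$. By (10), $\ell\in\{0,y\}$. Since $y$ has an outgoing arc, $\ell=0$.

Let $D$ be the set of vertices from which $y$ is reachable, including $y$ itself. No arc enters $D$. Both $i$ and $0$ are reachable from $y$, so by acyclicity neither belongs to $D$.

Put a flow of $c'_j|d_{j\ell}|$ on each arc between $j$ and $\ell$. The net inflow to $D$ is strictly negative, because the arc $y\to i$ leaves $D$.

We now sum the same net inflow over the vertices of $D$. At an item it is zero. At a label $\ell$ it is
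$$\sum_jc'_jd_{j\ell}\ge w'_\ell\,g_\ell(d),$$
since $c'_j\ge w'_\ell a_{j\ell}$, with equality whenever $d_{j\ell}<0$. We have $y\in D$ and $0\notin D$. By (10), the net inflow to $D$ is therefore at least
$$w'_y\mu-w'_ba_{ib}\ \ge\ w'_ya_{iy}-w'_ba_{ib}\ =\ c'_i-w'_ba_{ib}\ \ge\ 0,$$
where the equality uses $x'_{iy}>0$. This contradiction proves (9). ∎
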